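# Strategic Cascades on Almost Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cascade model of Martin, Schoenebeck, and Wellman, forward-looking agents on a graph choose between $Y$ and $N$ in an order set by a scheduler, who can commit to an adaptive rule. Each agent prefers $Y$ with probability $p<1/2$, gains $\pi$ for following its preference, and gains 1 for each neighbor it matches. Specially built graphs are known on which everyone can be made to choose $Y$, and others on which nobody can. We show that both extremes occur on almost every graph, and we locate the transition up to a constant factor.

Consider a binomial random graph with average degree $d$, where $C\ln n\le d\le n/2$. With high probability, for any fixed $p$ and all $\pi\le cd^{2/3}$, some schedule makes every agent choose $Y$ with certainty. For any fixed $p<1/3$ and all $C_p d^{2/3}\le\pi\le d/5$, every schedule makes every agent choose $N$ with certainty. The same holds on every nonbipartite Ramanujan graph of large degree $d\le n/2$, with an extra factor $(\ln d)^{2/3}$ at the lower end of the second range.

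## 1. Introduction

When people gain from choosing the same product as their neighbors, the order in which they decide can determine which product spreads. Chierichetti et al. [2012] asked how a scheduler who controls only this order can promote an option that most agents dislike. Martin et al. [2014] made the agents *strategic*, so that each anticipates the effect of its choice on later ones. The scheduler can then influence an agent through what it would do if that agent refused. On one family of graphs, such a threat produces 100% adoption.

That family is built around three hubs, and on a large clique no schedule does better than $p$. One might therefore expect the threat to fail in a well-mixed population with no distinguished members. Is certain adoption a feature of special networks, or of typical ones? How strongly must agents hold their preferences to resist it?

We find that it is typical. On a random graph of degree $d$, the scheduler can overcome preferences worth a small multiple of $d^{2/3}$ neighbors. For $p<1/3$, a large multiple of $d^{2/3}$ leaves it unable to win a single agent.

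### 1.1. Approach

We do not compute optimal schedules. For the positive result, we exhibit a family of situations from which the scheduler can always obtain one more certain $Y$ and stay in the family. For the negative result, we bound adoption probabilities by a backward induction that covers all schedules at once.

An informal count explains the exponent. Tipping the network takes a surplus of about $\pi n/d$ choices of $Y$. The scheduler collects this surplus from agents whose neighborhoods favor $Y$ by about $\pi$ more than average. Expansion permits about $nd/\pi^2$ such agents. The two quantities agree when $\pi^3=d^2$.

### 1.2. Results of Martin et al. for strategic agents

Martin et al. obtain 100% adoption on their *cloud* graphs for $\pi<2$. They obtain 0% on their *council* graphs for some $p$ and some $2<\pi<3$. They also show that large cliques yield either $0$ or $p$, and that nonadaptive schedules never yield more than $p$. The idea of deterring a refusal by reordering later agents is theirs. We know of no earlier analysis of their game on random graphs or expanders.

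### 1.3. Related work

Hajiaghayi et al. [2013] extend the myopic scheduling model. Alon et al. [2012] study herding among strategic voters who want to side with the winner. Auletta et al. [2015] show that the order of myopic updates can turn a well-placed minority into a majority. Zehmakan [2018] and Mohan and Prałat [2023] analyze nonstrategic majority dynamics on random graphs.

Inducing one party to accept because another would otherwise take its place is familiar from sequential contracting [Rasmusen et al. 1991; Segal and Whinston 2000]. Our scheduler does this without payments, through paired offers that resemble the Picker–Chooser games of Beck [2002]. Appendix B uses the dyadic decomposition from the Rademacher–Menshov inequality.

## 2. Model

We use the game $(G,p,\pi)$ of Martin et al., with $0<p<1/2$ and $\pi>0$. The agents are the $n$ vertices of a simple graph $G=(V,E)$. Each has an independent private *type*, which is $Y$ with probability $p$ and $N$ with probability $q=1-p$. Agents make public, irrevocable choices one at a time. An agent receives $\pi$ for choosing its type and 1 for each neighbor whose choice matches its own.

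A *situation* is a partition $(A,R,U)$ of $V$ into agents who chose $Y$, agents who chose $N$, and undecided agents. A *schedule* names the next agent in every situation. It is announced in advance and is binding. Strategic agents play by backward induction and choose their type when indifferent.

*Performance* is the expected fraction of agents choosing $Y$. A situation is a *$Y$-cascade* if all undecided agents go on to choose $Y$ whatever their types. If the starting situation is one, we have a *predetermined $Y$-cascade*. The same terms apply to $N$.

Let $\deg_Z(v)$ be the number of neighbors of $v$ in $Z$. The *lead* of $v$ is $\ell_v=\deg_A(v)-\deg_R(v)$. A myopic agent chooses its type if $|\ell_v|\le\pi$, and otherwise follows the sign of $\ell_v$.

Suppose a strategic agent $v$ moves next. Let $x_j$ be the probability that an undecided agent $j$ eventually chooses $Y$. Let $x_j^Y$ and $x_j^N$ be the same probability after $v$ chooses $Y$ and $N$, respectively. The expected number of matches that $v$ gains by choosing $Y$ over $N$ is

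$$\Gamma_v=\ell_v+\sum_{j\in U,\ j\sim v}\bigl(x_j^Y+x_j^N-1\bigr).\tag{1}$$

A $Y$-type agent chooses $Y$ exactly when $\Gamma_v\ge-\pi$. An $N$-type agent does so exactly when $\Gamma_v>\pi$.

**Networks.** Let $M$ be the adjacency matrix of $G$. Given $0<d\le n/2$ and $\kappa\ge1$, put

$$\rho=d/n,\qquad \lambda=\kappa\sqrt d,\qquad B=M-\rho\mathbf 1\mathbf 1^\top .$$

We call $G$ a *$(d,\kappa)$-expander* if all degrees lie in $[0.9d,1.1d]$ and $B$ has operator norm at most $\lambda$. Writing $e(Z,Z')=\sum_{v\in Z}\deg_{Z'}(v)$, we then have

$$\bigl|e(Z,Z')-\rho|Z||Z'|\bigr|\le\lambda\sqrt{|Z||Z'|}.\tag{2}$$

Connected nonbipartite Ramanujan graphs of degree $d\le n/2$, including Paley graphs, are $(d,2)$-expanders.

For $G(n,d/n)$ with $d\ge\ln n$, we have $\|M-\mathbb EM\|=O(\sqrt d)$ with high probability [Lei and Rinaldo 2015, Theorem 5.2]. Also $B=M-\mathbb EM-\rho I$, and the Chernoff bound controls the degrees. So there are absolute constants $C,\kappa$ such that $G(n,d/n)$ is a $(d,\kappa)$-expander with high probability whenever $C\ln n\le d\le n/2$.

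## 3. Roadmap of Results

Our main result is the following.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $C\ln n\le d\le n/2$. With probability tending to 1 as $n\to\infty$, the graph $G(n,d/n)$ satisfies both statements below for all $p$ and $\pi$.*

1. *If $\pi\le cd^{2/3}$ and $p\ge C(\pi+1)/d$, then some schedule gives a predetermined $Y$-cascade.*
2. *If $p<1/3$ and $Cd^{2/3}/(1-3p)\le\pi\le d/5$, then every schedule gives a predetermined $N$-cascade.*

The case $d=n/2$ concerns almost every graph. There, for constant $\pi$, the first part needs only a large constant expected number of $Y$-types in the whole population. The second part needs some upper limit on $\pi$, since every agent chooses its type once $\pi$ reaches the maximum degree.

- Section 4 proves the first part for all $(d,\kappa)$-expanders of large degree, with no lower bound on $d$ in terms of $n$. It also shows that, for fixed $p$, myopic performance tends to 0 when $\ln n\ll\pi\ll d$.
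- Section 5 proves the second part, and extends it to all such expanders at the cost of a logarithmic factor.

Two lemmas that concern only graphs are proved in the appendix.

## 4. Weak Preferences: Everyone Adopts

We repeatedly use one consequence of (1). If a choice of $Y$ by $v$ leads to a $Y$-cascade, then

$$\Gamma_v=\ell_v+\sum_{j\in U,\ j\sim v}x_j^N\ \ge\ \ell_v.\tag{3}$$

### 4.1. An example

Take a typical large graph from $G(n,1/2)$, with $p$ fixed and $\pi<1$. Schedule any agent $v$. If it chooses $Y$, its neighbors have positive lead. Once they adopt, so does everyone else. By (3) and backward induction, this is a $Y$-cascade.

If $v$ chooses $N$, schedule a non-neighbor $w$. A choice of $Y$ by $w$ again starts a $Y$-cascade, through the roughly $n/4$ agents adjacent to $w$ but not to $v$. Since $\ell_w=0$, agent $w$ chooses $Y$ whenever that is its type.

Refusing therefore costs $v$ at least $p\deg(v)>\pi$ matches in expectation, and $v$ never refuses. For large $\pi$ one acceptance is not enough, and we nest many such threats.

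### 4.2. 100% strategic performance

**Theorem 4.1.** *For every $\kappa\ge1$ there are $c,C,d_0>0$ such that the following holds. If $G$ is a $(d,\kappa)$-expander with $d\ge d_0$, $\pi\le cd^{2/3}$, and $p\ge C(\pi+1)/d$, then some schedule gives a predetermined $Y$-cascade.*

We draw the agents $v$ from a pool $P$ and their substitutes $w$ from a pool $W$. Each refusal followed by a substitute's acceptance will raise the total lead of a target set $X$. Appendix A proves that suitable pools exist.

**Lemma 4.2.** *There is $\alpha=\alpha(\kappa)\in(0,1)$ such that, for $d$ large in terms of $\kappa$, every $(d,\kappa)$-expander has disjoint vertex sets $X,P,W$ satisfying:*

- *(a) $|X|\le2nd^{-1/3}$, $|P|\ge\alpha n$, and $|W|\ge0.8n$;*
- *(b) $\deg(w)\ge\deg(v)$ and $\deg_X(w)\ge\deg_X(v)+d^{1/3}$ for all $v\in P$ and $w\in W$;*
- *(c) $\deg_P(u)\le d/5$ for all $u\in V$.*

Fix these sets, and put

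$$k=\lfloor\pi\rfloor,\qquad h=k+\tfrac12,\qquad T=\lceil100\kappa^2hnd^{-2/3}\rceil,\qquad C=2+8/\alpha.$$

Choose $c$ small and $d_0$ large enough that

$$T\le\alpha n/300,\qquad h+\lambda\le d/20,\qquad 2\lambda T\le hn/100.\tag{4}$$

The last inequality is possible because $2\lambda T\le400\kappa^3hnd^{-1/6}$.

Call a situation *admissible* if $R\subseteq P$, $|R|\le T$, and $|A\cap W|\ge|R|$. Call it *stalled* if $U\ne\emptyset$ and every undecided agent has lead at most $\pi$.

**Lemma 4.3.** *In an admissible stalled situation, $|R|<T$. Moreover, there are $v\in P\cap U$ and $w\in W\cap U$ such that $\ell_v+p\deg_U(v)>\pi$, and the lead of $w$ is at least $-\pi$ after $v$ chooses $N$.*

We prove the lemma after the theorem. The schedule applies the first of these rules that fits, breaking ties in a fixed way.

1. In an admissible situation that is not stalled, schedule an agent with lead greater than $\pi$.
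2. In an admissible stalled situation, schedule an agent $v$ given by Lemma 4.3.
3. If some undecided agent has lead at least $-\pi$ and its choice of $Y$ would make the situation admissible, schedule it.
4. Schedule any undecided agent.

*Proof of Theorem 4.1.* The starting situation is admissible. We show by induction on $|U|$ that every admissible situation is a $Y$-cascade. The case $U=\emptyset$ is trivial. Otherwise, a choice of $Y$ preserves admissibility, so (3) applies to the next agent.

Under Rule 1, that agent has $\Gamma\ge\ell>\pi$ and chooses $Y$.

Under Rule 2, consider the situation after $v$ chooses $N$. If it is admissible, it is a $Y$-cascade by induction. If not, Rule 3 applies: since $|R|<T$, the agent $w$ of Lemma 4.3 qualifies. By induction, a choice of $Y$ by the agent scheduled under Rule 3 starts a $Y$-cascade. By (3), it makes that choice whenever its type is $Y$.

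In both cases $x_j^N\ge p$ for all $j\in U\setminus\{v\}$. Hence $\Gamma_v\ge\ell_v+p\deg_U(v)>\pi$, and $v$ chooses $Y$. ∎

*Proof of Lemma 4.3.* Put $D=A\cup R$, $\Delta=|A|-|R|\ge0$, and $\sigma=\mathbf 1_A-\mathbf 1_R$. The vector of leads is $M\sigma$, so for every $Z\subseteq V$,

$$\sum_{u\in Z}\ell_u\le\rho\Delta|Z|+\lambda\sqrt{|Z||D|}.\tag{5}$$

Match each member of $R$ with a distinct member of $A\cap W$. This leaves $\Delta$ members of $A$ unmatched. Leads are integers, so $\ell_u\le k<h$ for all $u\in U$.

*Many agents are undecided.* Each $u\in U$ has $\deg_R(u)\le d/5$ by (c), and hence $\deg_A(u)\le d/5+h$. Thus $\deg_U(u)\ge d/2-h$. By (2), $d/2-h\le\rho|U|+\lambda$, which gives $|U|\ge n/4$.

*The surplus is small.* By (b) and the matching,

$$\sum_{u\in V}\ell_u=\sum_{u}\sigma_u\deg(u)\ge0.9d\Delta.$$

Subtract (5) with $Z=D$, using $|D|\le3n/4$ and $|D|\le\Delta+2T$. By (4),

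$$\sum_{u\in U}\ell_u\ \ge\ 0.15d\Delta-\lambda(\Delta+2T)\ \ge\ \frac{d\Delta}{10}-\frac{hn}{100}.\tag{6}$$

The left side is at most $hn$. Therefore $\Delta\le11hn/d\le T$, and $|D|\le3T\le\alpha n/100$.

*There are few refusals.* Again by (b) and the matching,

$$\sum_{u\in X}\ell_u=\sum_u\sigma_u\deg_X(u)\ge|R|d^{1/3}.$$

The set $X\cap U$ contributes at most $h|X|$ to the left side. The set $X\cap D$ contains only unmatched agents, so it has at most $\Delta$ members. By (5), it contributes at most $11h|X|+\kappa\sqrt{33hnT}$. Hence

$$|R|\le24hnd^{-2/3}+\kappa\sqrt{33hnd^{-2/3}\,T}\le0.24T+0.58T<T.$$

*Choice of $v$.* The numbers $k-\ell_u$ for $u\in U$ are nonnegative, and (6) gives

$$\sum_{u\in U}(k-\ell_u)\le kn+\frac{hn}{100}.\tag{7}$$

So at most $0.26\alpha n$ undecided agents have lead below $-4h/\alpha$. By counting edges, at most $3|D|$ agents have more than $0.4d$ neighbors in $D$. Since $0.26\alpha n+4|D|<|P|$, some $v\in P\cap U$ has $\ell_v\ge-4h/\alpha$ and $\deg_U(v)\ge d/2$. For this agent,

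$$\ell_v+p\deg_U(v)\ge(C/2-4/\alpha)(\pi+1)>\pi.$$

*Choice of $w$.* When $v$ chooses $N$, the terms of (7) stay nonnegative and their sum grows by at most $\deg(v)\le0.55n$. The new sum is at most $(1.01h+0.05)n\le1.11hn$. An agent with lead below $-\pi$ contributes at least $2k+1=2h$, so there are at most $0.56n$ such agents. But $|W\cap U|\ge0.79n$. ∎

### 4.3. Near 0% myopic performance

Over most of the range of Theorem 4.1 on dense graphs, adoption depends on the agents' foresight.

**Theorem 4.4.** *On a $(d,\kappa)$-expander with $\pi\ge12\ln n/(1-2p)$, every schedule has myopic performance at most*

$$\frac{4\pi}{(1-2p)d}+\frac{\kappa}{\sqrt d}+\frac2n.$$

*Proof.* Code types as $\pm1$, with $Y=+1$. Let $w_v(s)$ be the sum of the types of the first $s$ neighbors of $v$ to be scheduled. The schedule depends only on earlier moves, so $w_v$ is a random walk that steps up with probability $p$.

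The walk ever exceeds $\pi$ with probability at most $(p/q)^\pi\le e^{-(1-2p)\pi}\le n^{-2}$. Put $s_0=2\pi/(1-2p)$. For each $s\ge s_0$, Hoeffding's inequality gives

$$\Pr[w_v(s)\ge-\pi]\le e^{-(1-2p)^2s/8}\le n^{-3}.$$

With probability at least $1-2/n$, none of these events occurs for any $v$. In that case, by induction on time, no $N$-type chooses $Y$ and every lead is at most the corresponding walk. So each agent who chooses $Y$ has fewer than $s_0$ earlier neighbors. The final set $A$ then has $e(A,A)\le2s_0|A|$, and (2) gives $\rho|A|\le2s_0+\lambda$. ∎

Thus, for fixed $p$ and $\ln n\ll\pi\ll n^{2/3}$, almost every graph has optimal strategic performance 100% and optimal myopic performance $o(1)$.

## 5. Strong Preferences: Nobody Adopts

**Theorem 5.1.** *For every $\kappa\ge1$ there are $C,d_0$ such that the following holds. If $G$ is a $(d,\kappa)$-expander with $d\ge d_0$, $p<1/3$, and*

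$$\frac{C(d\ln d)^{2/3}}{1-3p}\le\pi\le\frac d5,$$

*then every schedule gives a predetermined $N$-cascade.*

We first isolate the property that few agents see an unrepresentative sample when they move. Given an ordering of $V$ and a set $Z\subseteq V$, let $Z_v$ be the members of $Z$ that precede $v$. Call $G$ *$\eta$-balanced* if, for every ordering and every $Z$, at most $\eta/(4\rho)$ vertices $v$ satisfy

$$\bigl|\deg_{Z_v}(v)-\rho|Z_v|\bigr|>\eta.$$

**Lemma 5.2.**

- *(a) A $(d,\kappa)$-expander is $\eta$-balanced whenever $4\le\eta\le d$ and $\eta^3\ge128\kappa^2d^2\log_2^2d$.*
- *(b) There is an absolute constant $C'$ such that, for $\ln n\le d\le n/2$, with high probability $G(n,d/n)$ is $\eta$-balanced for all $\eta\in[C'd^{2/3},d]$.*

**Lemma 5.3.** *Let $G$ be a $(d,\kappa)$-expander, $p<1/3$, $\pi\le d/5$, and $\eta=(1-3p)\pi/30$. Suppose that $\eta\ge4$, that $\eta^3\ge\lambda^2d$, and that $G$ is $\eta$-balanced. Then every schedule gives a predetermined $N$-cascade.*

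Lemmas 5.2(a) and 5.3 give Theorem 5.1. Lemmas 5.2(b) and 5.3, together with Theorem 4.1, give Theorem 3.1. Lemma 5.2 is proved in Appendix B.

The rest of this section proves Lemma 5.3. Its hypotheses imply $\lambda\le\eta\le d/150$. We write $A+v$ for $A\cup\{v\}$.

### 5.1. Agents who can hold out

Even when nearly everyone is about to choose $N$, a small group may be able to choose $Y$ by relying on $A$ and on each other. We confine all such groups to a set that depends only on $A$. This keeps the scheduler from tailoring them to the agent it wants to threaten.

For $i\in\{0,1,2\}$, call $E\subseteq V$ *$(A,i)$-supported* if

$$2\deg_{A\cup E}(j)-\deg(j)\ge-\pi-2i\quad\text{for all }j\in E.$$

Call $E$ *small* if $\rho|E|\le\eta$. Let $E_i(A)$ be the union of all small $(A,i)$-supported sets. Call $A$ *light* if $\rho(2|A|-n)\le-\pi-7\eta$.

**Lemma 5.4.**

- *(a) $E_i(A)$ is increasing in $A$ and in $i$, and $E_i(A+v)\subseteq E_{i+1}(A)$ for $i\le1$.*
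- *(b) If $A$ is light, then $E_i(A)$ is $(A,i)$-supported and $\rho|E_i(A)|\le\eta/9$. At most $\eta/(4\rho)$ vertices have more than $\eta$ neighbors in it.*
- *(c) If $A+v$ is light and $2\deg_{A\cup E_0(A+v)}(v)-\deg(v)\ge-\pi$, then $E_0(A+v)+v\subseteq E_0(A)$.*
- *(d) $E_0(\emptyset)=\emptyset$.*

*Proof.* Part (a) is immediate from the definition.

For (b), let $E$ be small and $(A,i)$-supported. Let $z$ be the vector equal to $+1$ on $A\cup E$ and $-1$ elsewhere. Then $\rho\mathbf 1^\top z\le-\pi-5\eta$, so $(Bz)_j\ge5\eta-4\ge3\eta$ for all $j\in E$. Hence $9\eta^2|E|\le\lambda^2n$, which gives $\rho|E|\le\eta/9$.

It follows that the union of two small supported sets is again small and supported. So $E=E_i(A)$ is such a set and obeys the same bound. A vertex $u$ with $\deg_E(u)>\eta$ has $(B\mathbf 1_E)_u>8\eta/9$. Since $\lambda\le\eta$, there are at most $2|E|\le\eta/(4\rho)$ such vertices.

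For (c), part (b) shows that $E_0(A+v)+v$ is small and $(A,0)$-supported.

For (d), a small $(\emptyset,0)$-supported set $E$ satisfies $0.35d|E|\le e(E,E)\le(\eta+\lambda)|E|$, so it is empty. ∎

### 5.2. An allowance for adoptions

Fix a schedule. A *history* is a sequence of moves in which the agents are those named by the schedule and the choices are arbitrary. In particular, histories include play off the equilibrium path.

Consider a history with situation $(A,R,U)$, length $t$, and next agent $v$. Put $\mu=\rho(n-t-1)$. The move of $v$ is *exceptional* if $A$ is light and at least one of the following fails:

$$
\begin{aligned}
\bigl|\deg_A(v)-\rho|A|\bigr|&\le\eta,&\qquad \bigl|\deg_R(v)-\rho|R|\bigr|&\le\eta,\\
\bigl|\deg_U(v)-\mu\bigr|&\le\eta,& \deg_{E_2(A)}(v)&\le\eta.
\end{aligned}\tag{8}
$$

Other moves are *ordinary*. Whether a move is exceptional does not depend on what $v$ chooses.

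**Lemma 5.5.** *Every history has at most $\eta/\rho$ exceptional moves.*

*Proof.* Extend the history until all agents have moved. Apply balance to the final set $A$, to the final set $R$, and to $V$ in the reverse order. This shows that each of the first three conditions in (8) fails at most $\eta/(4\rho)$ times.

Let $A^*$ be the last light set of adopters along the history. By Lemma 5.4(a), an exceptional move that fails the fourth condition has $\deg_{E_2(A^*)}(v)>\eta$. By Lemma 5.4(b), there are at most $\eta/(4\rho)$ of these. ∎

We now allow one $Y$ in every two moves until near the end of the game, and one in every three afterward. Choose an even $t^*\in[0,n]$ such that $H=\rho(n-t^*)$ satisfies

$$3\pi+39\eta\le H\le3\pi+40\eta.$$

This is possible because $3\pi+40\eta<d$ and $2\rho\le\eta$. For integers $t\ge0$, define

$$\beta(t)=\begin{cases}\lceil t/2\rceil,&t\le t^*,\\ t^*/2+\lceil(t-t^*)/3\rceil,&t>t^*.\end{cases}$$

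Let $r(t)$ be the largest $r$ with $\beta(t+r)=\beta(t)$. Then $r(0)=0$, $r(t)\le1$ for $t\le t^*$, and $r(t)\le2$ always. Writing $y^+=\max(y,0)$, we also have

$$2\beta(t)-t\le\tfrac43-\tfrac13(t-t^*)^+.\tag{9}$$

A history of length $t$ with $g$ exceptional moves has *slack*

$$s=\beta(t)+2g-|A|.$$

Suppose $s\ge0$. We draw two conclusions from (9) and Lemma 5.5. First,

$$\rho(2|A|+2-n)\le\rho(2\beta(n)-n)+4\eta+1\le-H/3+5\eta,$$

so $A$ and $A+v$ are light. In particular, an ordinary move satisfies all of (8).

Second, since $H-\mu=\rho(t+1-t^*)$, an ordinary move has

$$\ell_v\le\rho(2|A|-t)+2\eta\le7\eta-\tfrac13(H-\mu)^+.\tag{10}$$

### 5.3. 0% strategic performance

Define the *risk* $f$ of a history with $s\ge0$ by setting $f=0$ if $s\ge1$, and $f=1-q^{r(t)}$ if $s=0$.

**Lemma 5.6.** *At every history with $s\ge0$:*

- *(i) if $f=0$, then $x_j=0$ for all $j\in U\setminus E_0(A)$;*
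- *(ii) for every $Z\subseteq U$, we have $\sum_{j\in Z}x_j\le f|Z|+|Z\cap E_1(A)|+1$.*

*Proof.* We use induction on $|U|$, the case $U=\emptyset$ being trivial. When $f=0$, statement (i) implies (ii). Let $v$ move next, and put $m=\deg_U(v)$.

*Case 1: the move is exceptional.* Both continuations have slack at least 1. By (i) and Lemma 5.4(a), in either continuation only members of $E_0(A+v)\subseteq E_1(A)$ can go on to choose $Y$. This gives (ii), with the final 1 accounting for $v$.

If $v$ surely chooses $N$, then (i) is inherited from that continuation. Otherwise, (1) gives

$$-\pi\le\Gamma_v\le2\deg_{A\cup E_0(A+v)}(v)-\deg(v).$$

Lemma 5.4(c) then places both $v$ and $E_0(A+v)$ inside $E_0(A)$, which proves (i).

*Case 2: the move is ordinary and $f=0$.* Either $s\ge1$, or $s=0$ and $\beta(t+1)=\beta(t)+1$. So the slack is at least 1 after $N$. After $Y$, the slack is at least 0 and the risk is at most $1-q^2$.

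Both $E_0(A)$ and $E_1(A+v)$ lie in $E_2(A)$, which contains at most $\eta$ neighbors of $v$. Summing over the undecided neighbors of $v$, the induction hypothesis gives

$$\sum_jx_j^N\le\eta,\qquad\sum_jx_j^Y\le(1-q^2)m+\eta+1.$$

Using $q^2>1/3$, $m\ge\mu-\eta$, and (10), we obtain

$$\Gamma_v\le\ell_v-\frac m3+3\eta\le-\frac{(H-\mu)^++\mu}{3}+11\eta\le-\frac H3+11\eta<-\pi.$$

Thus $v$ chooses $N$ whatever its type, and (i) is inherited.

*Case 3: the move is ordinary and $f>0$.* Here $s=0$ and $r=r(t)\in\{1,2\}$. After $N$, the slack is 0 and the risk is $f'=1-q^{r-1}$. Bounding each $x_j^Y$ by 1 and applying (ii) after $N$ gives

$$\Gamma_v\le\ell_v+f'm+\eta+1.$$

If $r=1$, then $f'=0$. If $r=2$, then $f'=p$ and $t>t^*$, so $m\le\mu+\eta\le H+\eta$. In both cases (10) gives

$$\Gamma_v\le pH+9\eta\le3p\pi+23\eta<\pi.$$

So $v$ chooses $Y$ with some probability $\theta\le p$. Therefore

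$$\sum_{j\in Z}x_j\le\theta|Z|+(1-\theta)\bigl(f'|Z|+|Z\cap E_1(A)|+1\bigr).$$

Since $\theta+(1-\theta)f'\le p+qf'=f$, this proves (ii). ∎

*Proof of Lemma 5.3.* The empty history has $s=0$ and $r(0)=0$, so its risk is 0. By Lemmas 5.6(i) and 5.4(d), $x_j=0$ for every agent $j$. Every type profile has positive probability, so all agents choose $N$ whatever their types. ∎

## 6. Conclusion

Neither extreme of strategic behavior requires a specially designed network. For fixed $p<1/3$, almost every graph passes from certain adoption by everyone to certain adoption by no one at $\pi=\Theta(n^{2/3})$. The positive half holds for every fixed $p<1/2$.

We have not determined the transition for $1/3\le p<1/2$, or whether the logarithm in Theorem 5.1 is needed. Our schedule also relies on commitment after a refusal. Whether a scheduler restricted to credible threats can reach the same threshold remains open.

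## A. Pools Appendix

*Proof of Lemma 4.2.* Throughout, $d$ is large in terms of $\kappa$. Let $L$ consist of $\lceil n/10\rceil$ vertices of lowest degree. Since $\|B\mathbf 1\|^2\le\lambda^2n$, at most $n/4$ vertices have degree above $d+2\lambda$. None of them lies in $L$.

Choose $X$ uniformly among sets of size $\lceil nd^{-1/3}\rceil$. For $v\in L$, the variable $\deg_X(v)$ is hypergeometric. Its mean is at most $\rho|X|+4\kappa d^{1/6}\le\rho|X|+d^{1/3}$. Its variance is

$$|X|\,\frac{\deg(v)}n\Bigl(1-\frac{\deg(v)}n\Bigr)\frac{n-|X|}{n-1}\ge\frac{d^{2/3}}4.$$

A hypergeometric variable is distributed as a sum of independent Bernoulli variables [Vatutin and Mikhailov 1982]. Let $\Phi$ be the standard normal distribution function, and put $\alpha_0=\Phi(-14\kappa)/2$. The Berry–Esseen theorem gives

$$\Pr\bigl[\deg_X(v)\le\rho|X|-6\kappa d^{1/3}\bigr]\ge\Phi(-14\kappa)-O(d^{-1/3})\ge\alpha_0.$$

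Fix $X$ for which this event holds for at least $\alpha_0n/10$ vertices of $L$. Those outside $X$ form a set $P_0$ of size at least $\alpha_0n/20$.

Let $W$ be the set of vertices $w\notin L\cup X$ with $\deg_X(w)\ge\rho|X|-5\kappa d^{1/3}$. Since $\|B\mathbf 1_X\|^2\le\lambda^2|X|$, this inequality fails for at most $2n/25$ vertices. Hence $|W|\ge0.8n$, and (b) holds for $P_0$ and $W$.

Finally, color the vertices independently and uniformly with ten colors. By the Chernoff bound, a given vertex has more than $d/5$ neighbors of one color with probability $e^{-\Omega(d)}$. This event is mutually independent of all but $(1.1d)^2$ of the others. By the Lovász local lemma, some coloring avoids all these events. Let $P$ be a largest color class within $P_0$, and put $\alpha=\alpha_0/200$. ∎

## B. Balance Appendix

*Proof of Lemma 5.2.* In both parts we may assume $4\le\eta\le d$. Fix an ordering and a set $Z$. Let $F$ be either the set of $v$ with $\deg_{Z_v}(v)-\rho|Z_v|>\eta$, or the set where this quantity is below $-\eta$. It suffices to prove $\rho|F|\le\eta/8$.

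Let $J$ be the least integer with $2^{-J}d\le\eta/4$. Then $2^J\le2d\le n$ and $J+1\le2\log_2d$. Halve the ordering repeatedly, as evenly as possible. Level $j\le J$ then consists of $2^j$ intervals, each of size at most $n_j=\lceil n2^{-j}\rceil$.

Each $Z_v$ is a disjoint union of two kinds of pieces:

- For each interval of level below $J$ that has $v$ in its second half, take the part of $Z$ in its first half.
- What remains is a subset $Q$ of the level-$J$ interval $I$ containing $v$.

For the last piece, $\rho|I|\le\eta/2$, so

$$-\eta/2\le\deg_Q(v)-\rho|Q|\le\deg_I(v)-\rho|I|+\eta/2.$$

Summing over $v\in F$ gives, for either choice of $F$,

$$\frac{\eta|F|}2\le\sum_{j=0}^J\ \sum_{I\text{ at level }j}\ \max_{F'\subseteq F\cap I,\ Q\subseteq I}\bigl|e(F',Q)-\rho|F'||Q|\bigr|.\tag{11}$$

(a) By (2) and Cauchy–Schwarz, each level contributes at most $\lambda\sqrt{|F|n}$. Thus

$$\rho|F|\le\frac{4(J+1)^2\lambda^2d}{\eta^2}\le\frac{16\kappa^2d^2\log_2^2d}{\eta^2}\le\frac\eta8.$$

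(b) For $1\le m\le n$, put $\Lambda_m=m\ln(en/m)$. There are at most $e^{2\Lambda_m}$ pairs of sets $F',Q$ of size at most $m$. For each pair, $e(F',Q)$ is a sum of independent variables in $[0,2]$. Its variance is at most $2\rho|F'||Q|$, and its mean is within $m\le\Lambda_m$ of $\rho|F'||Q|$. By Bernstein's inequality, for an absolute constant $C_1$,

$$\bigl|e(F',Q)-\rho|F'||Q|\bigr|\le C_1\Bigl(\sqrt{\rho|F'||Q|\Lambda_m}+\Lambda_m\Bigr)\tag{12}$$

fails with probability at most $2e^{-4\Lambda_m}$. Since $\Lambda_m\ge\ln(en)$, with high probability (12) holds for all $m$ and all pairs. This event does not depend on the ordering, on $Z$, or on $\eta$.

At level $j$, take $m=n_j\le2n2^{-j}$, so that $\Lambda_m\le2n2^{-j}(j+1)$. By (12) and Cauchy–Schwarz, this level contributes at most

$$2C_1n\Bigl(\sqrt{\rho|F|\,(j+1)2^{-j}}+j+1\Bigr)$$

to (11). Sum over $j$, multiply by $\rho$, and write $y=\rho|F|$. For an absolute constant $C_2$,

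$$\eta y\le C_2d\bigl(\sqrt y+\ln^2d\bigr).$$

Hence $y\le\max\{4C_2^2d^2/\eta^2,\ 2C_2d\ln^2d/\eta\}$. This is at most $\eta/8$ once $\eta\ge C'd^{2/3}$ for a large enough absolute constant $C'$. ∎
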